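# Exact Second-Order Conditions for an Extremum in Irregular Problems

Claude

*Autonomous unpublished manuscript*

We study the problem

$$f(x)\to\min,\qquad x\in D=\{x\in X\mid F(x)\in Q\},\tag{1}$$

where $F:X\to Y$ is a smooth mapping of Banach spaces and $Q\subset Y$ is closed and convex. After translations, the point under examination is $\bar x=0$, with $f(0)=0$ and $F(0)=0\in Q$. We write

$$a=f'(0),\quad A=F'(0),\quad B=F''(0),\quad B_h=B[h,\cdot],\quad R=\operatorname{cone}Q,\quad N=N_Q(0).$$

If the Robinson condition $0\in\operatorname{int}(\operatorname{im}A-Q)$ fails, the classical multiplier rules [1, Chapter 3] may be false or uninformative. For this case, Avakov, Arutyunov, and Izmailov [2] (see also [3, 4]) used Avakov's Lagrangian [5]

$$L_2(x,h,\lambda^1,\lambda^2)=f(x)+\langle\lambda^1,F(x)\rangle+\langle\lambda^2,F'(x)h\rangle.\tag{2}$$

They assume that $F$ is 2-regular in a critical direction $h$, that is,

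$$0\in\operatorname{int}\big(\operatorname{im}A+B_h(A^{-1}Q)-Q\big).\tag{3}$$

For each closed subspace $M$ with

$$\operatorname{im}A\subset M\subset\operatorname{im}A-R,\tag{4}$$

they obtain $\lambda^1,\lambda^2\in Y^*$ such that

$$a+A^*\lambda^1+B_h^*\lambda^2=0,\quad A^*\lambda^2=0,\quad \lambda^1\in N_{Q\cap M}(0),\quad\lambda^2\in N.\tag{5}$$

Their main result [2, Theorem 4] adds an inequality involving $f''(0)$ and $F'''(0)$. They also ask whether one can always take $\lambda^1\in N$.

Gfrerer [6] treated degenerate problems by means of sequences approaching the solution along a critical direction. He later introduced metric pseudo-subregularity [7], which leads to first-order conditions under assumptions weaker than (3); see also Benko and Mehlitz [8]. As far as we know, [2, Theorem 4] has remained the strongest condition for a general $Q$ that combines $f''(0)$ with $F'''(0)$.

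This paper strengthens both the hypothesis and the conclusion of that theorem. In Theorem 2, condition (3) is replaced by a distance estimate that it implies. If $\dim Y<\infty$ or $\operatorname{int}Q\ne\varnothing$, no regularity is required, but the multiplier of $f$ may then vanish. No subspace $M$ has to be chosen, and the resulting inequality is strictly stronger even for 2-regular problems with three inequality constraints.

Under the distance estimate, the new condition determines the rate of quadratic growth in the direction $h$ exactly (Theorem 3). For a general $Q$, it is stated in terms of sequences. For finite-dimensional mathematical programming problems, we obtain explicit necessary and sufficient conditions. In a 2-regular direction, an arbitrarily small quadratic perturbation closes the gap between them (Theorems 4 and 5). We also show that the answer to the question about $\lambda^1$ is negative.

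Below, $\sigma(\cdot,S)$ is the support function of $S$, $\sup\varnothing=-\infty$, and $\inf\varnothing=+\infty$. Besides Ekeland's principle, we use two standard theorems.

* *Robinson–Ursescu theorem* [1, Section 2.3]. Let a multifunction $\Psi$ between Banach spaces have a closed convex graph, with $0\in\Psi(0)$. If the conic hull of its range is the whole space, then the image of the unit ball is a neighborhood of $0$.
* *Minimax theorem* [9]. Let a real function $\phi$ on a product of nonempty convex sets be affine in each variable. If the first set is compact and $\phi$ is continuous in the first variable, then $\max_\lambda\inf_w\phi(\lambda,w)=\inf_w\max_\lambda\phi(\lambda,w)$.

## REGULARITY ASSUMPTIONS AND THE BASIC ESTIMATE

Throughout, $f$ is Fréchet differentiable at $0$, and $F$ has a Lipschitz continuous second derivative near $0$. For a given $h\in X$, we consider two alternative assumptions.

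**(E)** There is $c>0$ such that, for all small $t>0$ and all $v$ near $h$,

$$\operatorname{dist}(tv,D)\le c\,t^{-1}\operatorname{dist}(F(tv),Q).\tag{6}$$

**(Z)** There is a finite-dimensional subspace $Z\subset Y$ with $\operatorname{im}A-R+Z=Y$.

Assumption (E) is a directional pseudo-subregularity condition of order two [7]. It follows from (3) by [2, Lemma 1]. The converse is false: repeating an equality constraint preserves (E) and destroys (3).

Assumption (Z) holds for every $F$ if $\dim Y<\infty$. It also holds if $Q$ has an interior point $q$, with $Z=\mathbf Rq$. Under (Z), the Robinson–Ursescu theorem for $(x,z)\mapsto Ax+z-Q$ gives $\delta_0\in(0,1]$ such that

$$\delta_0\|\mu\|\le\|A^*\mu\|+\|\mu|_Z\|+\sigma(\mu,Q)\qquad\forall\mu\in Y^*.\tag{7}$$

If both assumptions hold, we work with (E). In case (Z), we put $c=0$.

**Definition 1.** The set $\Theta(h)$ consists of the sequences $\theta=\{(t_k,v_k)\}$ such that

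$$0<t_k\to0,\quad v_k\to h,\quad\langle a,h\rangle\le0,\quad\operatorname{dist}(F(t_kv_k),Q)=o(t_k^2).$$

By Taylor's formula, $C_2=\{h\mid\Theta(h)\ne\varnothing\}$ is the reduced critical cone of [2].

Fix $\theta\in\Theta(h)$ and put

$$\Phi_k(u)=t_k^{-2}F(t_ku),\qquad Q_k=t_k^{-2}Q,\qquad d_k=\operatorname{dist}(\Phi_k(v_k),Q_k).$$

Then $d_k\to0$. For large $k$, the derivatives $\Phi_k'$ have a common Lipschitz constant $\ell$ near $h$, and

$$\Phi_k(v_k)=t_k^{-1}Av_k+\tfrac12B[h,h]+o(1),\qquad\Phi_k'(v_k)=t_k^{-1}A+B_h+o(1).\tag{8}$$

With pairs $(\nu_k,\mu_k)\in\mathbf R_+\times Y^*$ we associate

$$l_k=\nu_k\langle a,v_k\rangle+\langle\mu_k,\Phi_k(v_k)\rangle-\sigma(\mu_k,Q_k),\qquad g_k=\nu_ka+\Phi_k'(v_k)^*\mu_k.$$

A pair is *normalized* if $\nu_k=1$ and $\|\mu_k\|\le c\|a\|$ in case (E), or if $\nu_k+\|\mu_k\|=1$ in case (Z).

**Lemma 1.** *Assume (E) or (Z). Let $0<\rho_k\to0$, and suppose that $\langle a,u\rangle\ge\beta_k$ whenever $t_ku\in D$ and $\|u-v_k\|\le3\rho_k+cd_k$. Then, for large $k$, there are normalized pairs such that*

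$$l_k-\nu_k\beta_k-\rho_k\|g_k\|\ge-\kappa\rho_k^2,\tag{9}$$

*where $\kappa$ depends only on $\ell$ and $c\|a\|$.*

*Proof.* Fix a large $k$ and omit this index, except in $Q_k$. Let $V$ be the closed ball with center $v$ and radius $\rho$.

*Case (E).* Let $u\in V$ and $0<\eta\le\rho$. Choose $u'\in t^{-1}D$ with $\|u'-u\|\le\operatorname{dist}(u,t^{-1}D)+\eta$. By (6) at $v$, we have $\|u'-v\|\le3\rho+cd$, so $\langle a,u'\rangle\ge\beta$. Applying (6) at $u$ and letting $\eta\to0$ gives

$$\langle a,u\rangle-\beta+c\|a\|\operatorname{dist}(\Phi(u),Q_k)\ge0.$$

Hence, for all $(u,q)\in V\times Q_k$,

$$\max_{\|\mu\|\le c\|a\|}\big\{\langle a,u\rangle-\beta+\langle\mu,\Phi(v)+\Phi'(v)(u-v)-q\rangle\big\}\ge-\tfrac12c\|a\|\ell\rho^2.$$

By the minimax theorem, one $\mu$ serves all $(u,q)$. Taking the infimum over $(u,q)$ gives (9).

*Case (Z).* Give $\mathbf R\times Y$ the maximum norm, and put

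$$G(u)=(\langle a,u\rangle-\beta+\rho^2,\Phi(u)),\qquad S=\mathbf R_-\times Q_k.$$

The function $\varphi(u)=\operatorname{dist}(G(u),S)$ is positive on $V$. By Ekeland's principle, some $u_0\in V$ minimizes $\varphi+\rho\|\cdot-u_0\|$ on $V$. The convex function

$$\operatorname{dist}(G(u_0)+G'(u_0)(u-u_0),S)+\rho\|u-u_0\|$$

differs from the preceding one by $o(\|u-u_0\|)$, so $u_0$ minimizes it on $V$ as well.

Convex subdifferential calculus gives a subgradient $\pi=(\nu,\mu)$ of $\operatorname{dist}(\cdot,S)$ at $G(u_0)$ such that $\langle\pi,G'(u_0)(u-u_0)\rangle\ge-2\rho^2$ on $V$. Since $G(u_0)\notin S$, we have $\nu\ge0$, $\nu+\|\mu\|=1$, and $\langle\pi,G(u_0)\rangle>\sigma(\pi,S)$. The linearizations of $G$ at $u_0$ and at $v$ differ on $V$ by at most $\frac52\ell\rho^2$. Therefore,

$$\langle\pi,G(v)+G'(v)(u-v)\rangle-\sigma(\pi,S)\ge-(2+\tfrac52\ell)\rho^2\qquad\forall u\in V.$$

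This gives (9) with $\kappa=3+\frac52\ell$. ∎

## FIRST-ORDER NECESSARY CONDITIONS

Define the rate of quadratic growth in the direction $h$ by

$$\gamma(h)=\liminf_{t\downarrow0,\ v\to h,\ tv\in D}\frac{2f(tv)}{t^2}.$$

If $0$ is a local solution to (1), then $\gamma(h)\ge0$ for every $h$.

The largest linear subspace satisfying (4) is

$$M_0=(\operatorname{im}A-R)\cap(\operatorname{im}A+R).$$

It need not be closed. For $\theta\in\Theta(h)$, let $S(\theta)$ be the set of limits of sequences $(v_k',y_k)\in X\times Y$ such that $t_kAv_k'+\frac12t_k^2y_k\in Q$. It contains $(h,B[h,h])$.

**Definition 2.** The set $\Lambda(\theta)$ consists of the triples $\lambda=(\lambda_0,\lambda^1,\lambda^2)$, where $\lambda_0\ge0$, $\lambda^1$ is a linear (possibly unbounded) functional on $M_0$, and $\lambda^2\in Y^*$, such that

$$\lambda_0a+\lambda^1\circ A+B_h^*\lambda^2=0,\quad A^*\lambda^2=0,\quad\lambda^1\le0\text{ on }Q\cap M_0,\quad\lambda^2\in N,\tag{10}$$

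$$\lambda_0\langle a,h\rangle=0,\qquad2\lambda^1(A(v-h))+\langle\lambda^2,y-B[h,h]\rangle\le0\quad\forall(v,y)\in S(\theta),\tag{11}$$

$$\begin{cases}\lambda_0=1,\quad\|\lambda^2\|\le c\|a\|&\text{in case (E)},\\ \lambda_0+\|\lambda^2\|\le1,\quad\lambda_0+\|\lambda^2|_Z\|\ge\delta_0&\text{in case (Z)}.\end{cases}\tag{12}$$

Triples carry the topology of pointwise convergence. Every $m\in M_0$ can be written as $Ax-rq$ with $r\ge0$ and $q\in Q\cap M_0$. Thus (10) implies

$$\lambda^1(m)\ge-(\lambda_0\|a\|+\|B_h\|\|\lambda^2\|)\|x\|.$$

The same argument applies to $-m$. By Tychonoff's theorem, the convex set defined by (10) and (12) is compact, and so is its closed subset $\Lambda(\theta)$.

**Lemma 2.** *Assume (E) or (Z), and let normalized pairs satisfy $\liminf l_k\ge0$. Then*

$$t_k^{-1}\langle\mu_k,m\rangle=O(1+\|g_k\|)\qquad\text{for each }m\in M_0.$$

*If also $g_k\to0$, then the sequence $(\nu_k,t_k^{-1}\mu_k|_{M_0},\mu_k)$ has a cluster point in $\Lambda(\theta)$.*

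*Proof.* Put $p_k=t_k^{-1}A^*\mu_k$. By (8),

$$p_k=g_k-\nu_ka-B_h^*\mu_k+o(1).$$

Hence $\|p_k\|=O(1+\|g_k\|)$. The lower bound on $l_k$ and (8) then give

$$0\le\sigma(\mu_k,Q)=t_k^2\sigma(\mu_k,Q_k)=O\big(t_k^2(1+\|g_k\|)\big).$$

For $m=Ax-rq$, we have $t_k^{-1}\langle\mu_k,m\rangle\ge\langle p_k,x\rangle-rt_k^{-1}\sigma(\mu_k,Q)$. Applying this to $m$ and $-m$ proves the first assertion.

Let $g_k\to0$. The triples are then pointwise bounded, so they have a cluster point $\lambda$. The two displayed relations yield (10). They also show that $\|A^*\mu_k\|\to0$ and $\sigma(\mu_k,Q)\to0$. Thus (12) follows from the normalization, together with (7) and $\dim Z<\infty$ in case (Z).

For $(v,y)\in S(\theta)$, the definition of $l_k$ gives

$$l_k\le\nu_k\langle a,h\rangle+\langle p_k,h-v\rangle+\tfrac12\langle\mu_k,B[h,h]-y\rangle+o(1).$$

Passing to the cluster point with $(v,y)=(h,B[h,h])$, we get $\lambda_0\langle a,h\rangle\ge0$, so this product is zero. An arbitrary $(v,y)$ now gives (11). ∎

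**Theorem 1.** *Assume (E) or (Z), and let $\gamma(h)>-\infty$. Then $\Lambda(\theta)\ne\varnothing$ for every $\theta\in\Theta(h)$.*

*Proof.* There are positive numbers $\varepsilon_k\to0$ such that $\langle a,u\rangle\ge-\varepsilon_k$ for all $u$ in a fixed neighborhood of $h$ with $t_ku\in D$. Apply Lemma 1 with $\beta_k=-\varepsilon_k$ and $\rho_k^2=\varepsilon_k+d_k+\|v_k-h\|$. Since

$$l_k\le\nu_k\|a\|\|v_k-h\|+\|\mu_k\|d_k=O(\rho_k^2),$$

inequality (9) gives $l_k\to0$ and $\|g_k\|=O(\rho_k)$. Now apply Lemma 2. ∎

Condition (11) accounts for the curvature of $Q$, in the spirit of [6–8]. The feature of Theorem 1 needed below is that one functional $\lambda^1$ serves all subspaces $M$.

Indeed, let $M$ be closed and satisfy (4). By the Robinson–Ursescu theorem, $\{Ax-q\mid\|x\|\le1,\ q\in Q\cap M\}$ is a neighborhood of $0$ in $M$. By (10), $\lambda^1$ is bounded below on this neighborhood. Hence $\lambda^1|_M$ extends to an element of $Y^*$, and (10) with $\lambda_0=1$ gives (5). Also, (10) gives $\langle\lambda_0a+B_h^*\lambda^2,z\rangle\ge0$ whenever $Az\in R$. Thus Theorems 2 and 3 of [2] hold under (E).

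We now turn to the question raised in [2].

**Proposition 1.** *Suppose that $E^*N$ is not norm closed for some bounded operator $E$ from a Banach space $U$ to $Y$. Then there is a problem (1) with this $Q$ and with $f$ Fréchet differentiable at $0$, such that $0$ is a solution and, for some 2-regular $h\in C_2$, system (5) has no solution with $\lambda^1\in N$.*

*Proof.* Choose $e\in U^*$ with $-e\in\operatorname{cl}(E^*N)\setminus E^*N$. Let $X=U\times Y\times\mathbf R$ with the maximum norm, and put

$$F(u,z,r)=Eu+rz,\qquad h=(0,0,1).$$

Then $F(th)=0$ and $B_h(\ker A)=Y$, so (3) holds. For $x=(u,z,r)\in D$ and $\mu\in N$,

$$-\langle e,u\rangle\le\|e+E^*\mu\|\|x\|+\|\mu\|\|x\|^2.$$

Hence $\omega(s)=\sup\{-\langle e,u\rangle\mid x\in D,\ \|x\|\le s\}$ is nonnegative and is $o(s)$. The function $f(x)=\langle e,u\rangle+\omega(\|x\|)$ is differentiable at $0$ and nonnegative on $D$, and $h\in C_2$. The $u$-component of the first equation in (5) is $e+E^*\lambda^1=0$, which excludes $\lambda^1\in N$. ∎

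For $Y=\ell_2$ and $Q=\{0\}$, any compact $E$ of infinite rank can be used. Since $N=Y^*$ in this case, unbounded functionals cannot be avoided in Theorem 1.

By Mirkil's theorem [10], a finite-dimensional convex cone is polyhedral if all its linear images are closed. Combining this with the positive result for polyhedral sets in [2] gives a complete answer for cones. If $\dim Y<\infty$ and $Q$ is a cone, then $\lambda^1\in N$ can be guaranteed for all 2-regular problems with $F(\bar x)=0$ if and only if $Q$ is polyhedral.

The failure also occurs with polynomial data.

**Example 1.** Let $f(x)=x_2$ on $\mathbf R^2$, and let

$$F(x)=(x_1,\ x_1^2+x_1x_2,\ x_1+x_2),\qquad Q=\{y\mid y_2\ge y_1^2,\ y_3\ge0\}.$$

Then $D=\mathbf R^2_+$, the origin is a solution, and $h=(1,0)\in C_2$. Condition (3) holds because $\operatorname{im}A=\{y_2=0\}$, while $B_h(A^{-1}Q)$ and $Q$ both contain the ray spanned by $(0,1,0)$. With $\lambda^1\in N$, system (5) would give $(0,1)=p(2,1)+q(1,1)$ for some $p,q\ge0$. This is impossible.

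## SECOND-ORDER NECESSARY CONDITIONS

From now on, $f$ is twice and $F$ is three times Fréchet differentiable at $0$. Put $J=\frac13F'''(0)[h,h,h]$.

For $\theta\in\Theta(h)$, let $T(\theta)$ consist of the triples $(\alpha,m,w)\in\mathbf R\times M_0\times Y$ for which there are $u_k=v_k+o(\sqrt{t_k})$ with

$$\langle a,u_k\rangle+\tfrac12t_k\alpha\le o(t_k),$$

$$\operatorname{dist}\big(t_kAu_k+\tfrac12t_k^2(B[u_k,u_k]+m)+\tfrac12t_k^3w,\ Q\big)=o(t_k^3).$$

This is a third-order analogue of the compound tangent sets of Penot [11] and Gfrerer [6]. It involves neither $f''(0)$ nor $F'''(0)$. Define

$$W(\theta,\lambda)=\lambda_0f''(0)[h,h]+\langle\lambda^2,J\rangle-\sup_{(\alpha,m,w)\in T(\theta)}\big(\lambda_0\alpha+\lambda^1(m)+\langle\lambda^2,w\rangle\big).$$

**Theorem 2.** *Assume (E) or (Z), and let $\gamma$ be a real number with $\gamma\le\gamma(h)$. Then, for every $\theta\in\Theta(h)$, there is $\lambda\in\Lambda(\theta)$ such that*

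$$W(\theta,\lambda)\ge\lambda_0\gamma.\tag{13}$$

*In particular, this holds with $\gamma=0$ if $0$ is a local solution to (1).*

*Proof.* If $T(\theta)=\varnothing$, use Theorem 1. Otherwise, fix $\varepsilon>0$ and put $\rho_k=\varepsilon\sqrt{t_k}$. The balls in Lemma 1 shrink to $h$. By the definition of $\gamma(h)$ and Taylor's formula, that lemma applies with

$$\beta_k=\tfrac12t_k\big(\gamma-f''(0)[h,h]\big)+o(t_k).$$

It gives normalized pairs satisfying (9), and hence $\liminf l_k\ge0$.

Take any $(\alpha,m,w)\in T(\theta)$ and a corresponding sequence $u_k$. Since $\|u_k-v_k\|^2=o(t_k)$,

$$l_k+\langle g_k,u_k-v_k\rangle=\nu_k\langle a,u_k\rangle+\langle\mu_k,\Phi_k(u_k)\rangle-\sigma(\mu_k,Q_k)+o(t_k).$$

Moreover,

$$\Phi_k(u_k)=t_k^{-1}Au_k+\tfrac12B[u_k,u_k]+\tfrac12t_kJ+o(t_k).$$

Thus $\Phi_k(u_k)+\frac12m+\frac12t_k(w-J)$ lies within $o(t_k)$ of $Q_k$, and

$$l_k+\langle g_k,u_k-v_k\rangle\le\tfrac12t_k\big(-\nu_k\alpha+\langle\mu_k,J-w\rangle\big)-\tfrac12\langle\mu_k,m\rangle+o(t_k).$$

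For large $k$, we have $\|u_k-v_k\|\le\rho_k/2$. By (9), the left-hand side is then at least $\nu_k\beta_k+\frac12\rho_k\|g_k\|-\kappa\rho_k^2$. Multiplying by $2/t_k$, we obtain

$$\nu_k\big(f''(0)[h,h]-\gamma-\alpha\big)+\langle\mu_k,J-w\rangle-\frac{\langle\mu_k,m\rangle}{t_k}\ge\frac{\varepsilon\|g_k\|}{\sqrt{t_k}}-2\kappa\varepsilon^2+o(1).\tag{14}$$

By Lemma 2, the left-hand side of (14) is $O(1+\|g_k\|)$. Since $\varepsilon/\sqrt{t_k}\to\infty$, this forces $g_k\to0$. Lemma 2 now provides a cluster point $\lambda\in\Lambda(\theta)$.

The pairs $(\nu_k,\mu_k)$ do not depend on $(\alpha,m,w)$. Hence (14) yields

$$W(\theta,\lambda)-\lambda_0\gamma\ge-2\kappa\varepsilon^2.$$

The left-hand side is upper semicontinuous in $\lambda$, the set $\Lambda(\theta)$ is compact, and $\varepsilon$ is arbitrary. This proves (13). ∎

Under (E), Theorem 2 loses no information at the level of quadratic growth.

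**Theorem 3.** *If (E) holds, then*

$$\gamma(h)=\inf_{\theta\in\Theta(h)}\ \sup_{\lambda\in\Lambda(\theta)}W(\theta,\lambda).\tag{15}$$

*Proof.* The inequality "$\le$" follows from Theorem 2. For the converse, take a real $\gamma>\gamma(h)$. There are $t_k\downarrow0$ and $v_k\to h$ with $t_kv_k\in D$ and $f(t_kv_k)\le\frac12\gamma t_k^2$. This sequence $\theta$ belongs to $\Theta(h)$. Taking $u_k=v_k$ shows that

$$(f''(0)[h,h]-\gamma,\ 0,\ J)\in T(\theta).$$

Hence $W(\theta,\lambda)\le\gamma$ for all $\lambda\in\Lambda(\theta)$. ∎

The same choice of sequence shows that $\gamma(h)=+\infty$ for $h\notin C_2$. Suppose that $\dim X<\infty$ and that (E) holds for all nonzero $h\in C_2$. By compactness of the sphere, $f(x)\ge\delta\|x\|^2$ on $D$ near $0$ for some $\delta>0$ if and only if the right-hand side of (15) is positive for all these $h$.

To compare Theorem 2 with [2], we specialize it to arcs $th+t^{3/2}\xi+O(t^2)$. Half-integer powers of this kind are familiar from perturbation theory [1, Chapter 4]. Let $T^3(h,\xi;M)$ be the set of $(w^1,w^2)\in(B[h,h]+M)\times Y$ such that, for some $t_k\downarrow0$ and $x^k\to0$,

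$$\operatorname{dist}\big(t_kAh+t_k^{3/2}A\xi+\tfrac12t_k^2(w^1+Ax^k)+t_k^{5/2}B[h,\xi]+\tfrac16t_k^3w^2,\ Q\big)=o(t_k^3).$$

**Corollary 1.** *Let $0$ be a local solution to (1), let $h\in C_2$ satisfy (E), and let $M$ be a closed subspace satisfying (4). Then, for any $\xi$ with $\langle a,\xi\rangle\le0$ and any convex $\mathcal T\subset T^3(h,\xi;M)$, there are $\lambda^1,\lambda^2\in Y^*$ satisfying (5) and*

$$\frac{\partial^2L_2}{\partial x^2}\big(0,h,\lambda^1,\tfrac13\lambda^2\big)[h,h]+\langle\lambda^2,B[\xi,\xi]\rangle-\sigma\big((\lambda^1,\tfrac13\lambda^2),\mathcal T\big)\ge0.\tag{16}$$

*Proof.* By Theorem 1, we may assume that $\mathcal T\ne\varnothing$. Take $(w^1,w^2)\in\mathcal T$ with its sequences $t_k$ and $x^k$. Write $m=w^1-B[h,h]=Ax-rq$, where $r\ge0$ and $q\in Q$, and put

$$v_k=h+\sqrt{t_k}\,\xi+\tfrac12t_kx,\qquad u_k=h+\sqrt{t_k}\,\xi+\tfrac12t_kx^k.$$

There are $y_k\in Q$ with $y_k=t_kAh+t_k^{3/2}A\xi+\frac12t_k^2w^1+o(t_k^2)$. For large $k$, the point $(1-\frac12rt_k^2)y_k+\frac12rt_k^2q$ lies in $Q$ and equals $F(t_kv_k)+o(t_k^2)$. Hence $\theta=\{(t_k,v_k)\}\in\Theta(h)$.

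The sequence $u_k$ shows that $(0,m,\frac13w^2-B[\xi,\xi])\in T(\theta)$. By Theorem 2, some triple satisfying (10) and (12) obeys

$$f''(0)[h,h]+\langle\lambda^2,J+B[\xi,\xi]-\tfrac13w^2\rangle-\lambda^1(w^1-B[h,h])\ge0.$$

The set defined by (10) and (12) is convex, compact, and independent of $\theta$. By the minimax theorem, one triple serves all of $\mathcal T$. Extending $\lambda^1|_M$ continuously to $Y$ gives (5) and (16). ∎

Theorem 4 of [2] is the case $\xi=0$ under assumption (3). The factor $\frac13$ in the $\sigma$-term is not printed there. It is dictated by the weight $t_k^3/6$ of $w^2$, and we read that theorem accordingly.

## MATHEMATICAL PROGRAMMING PROBLEMS

In this section, $\dim Y<\infty$ and $Q$ is polyhedral. Then (Z) holds, $Q$ coincides with $R$ near $0$, and $P=R+\operatorname{im}A$ is a polyhedral cone. Put $b=B[h,h]$. We have $h\in C_2$ if and only if

$$\langle a,h\rangle\le0,\qquad Ah\in R,\qquad b\in P.$$

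Necessity follows from the closedness of $R$ and $P$. For sufficiency, choose $x_0$ with $b+Ax_0\in R$ and take $v_k=h+\frac12t_kx_0$.

For $h\in C_2$, let $K(h)$ be the cone of those $\xi$ for which there is $\delta>0$ with

$$\langle a,h+\delta\xi\rangle\le0,\qquad A(h+\delta\xi)\in R,\qquad b+2\delta B[h,\xi]\in P.$$

Let $\mathcal M(h)$ be the set of $\lambda=(\lambda_0,\lambda^1,\lambda^2)\in\mathbf R_+\times N\times N$ such that

$$\lambda_0a+A^*\lambda^1+B_h^*\lambda^2=0,\qquad A^*\lambda^2=0,\qquad(\lambda_0,\lambda^2)\ne0.$$

Its subset with $\lambda_0=1$ is a polyhedron, denoted by $\mathcal M_1(h)$. Finally, put

$$\Omega(\lambda)=\lambda_0f''(0)[h,h]+\langle\lambda^1,b\rangle+\langle\lambda^2,J\rangle.$$

In this notation, the second-order condition of [2] says that $\Omega(\lambda)\ge0$ for some $\lambda\in\mathcal M_1(h)$.

**Theorem 4.** *Let $h\in C_2$ and $\xi\in K(h)$, and let $\gamma\le\gamma(h)$ be real. Then, without any regularity assumption, there is $\lambda\in\mathcal M(h)$ such that*

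$$\Omega(\lambda)+\langle\lambda^2,B[\xi,\xi]\rangle\ge\lambda_0\gamma.\tag{17}$$

*If (E) holds, there is $\lambda\in\mathcal M_1(h)$ satisfying both inequalities*

$$\Omega(\lambda)\ge\gamma,\qquad\langle\lambda^2,B[\xi,\xi]\rangle\ge0.\tag{18}$$

*Proof.* Take any $t_k\downarrow0$, and put $s_k=\sqrt{t_k}$ and $v_k=h+s_k\xi+\frac12t_kx_0$. This defines a sequence $\theta\in\Theta(h)$.

Let $m\in M_0$ satisfy $b+m\in R$. Choose $x_1,x_2$ such that $b+2\delta B[h,\xi]+Ax_1\in R$ and $m+Ax_2\in R$. For large $k$, adding these three elements of $R$ with weights $1-s_k/\delta$, $s_k/\delta$, and $s_k/\delta$ gives

$$b+m+2s_kB[h,\xi]+\frac{s_k}{\delta}A(x_1+x_2)\in R.$$

Also, $A(h+s_k\xi)\in R$ and $\langle a,h+s_k\xi\rangle\le0$. Hence the sequence

$$u_k=h+s_k\xi+\frac{t_ks_k}{2\delta}(x_1+x_2)$$

shows that $(0,m,-B[\xi,\xi])\in T(\theta)$. By Theorem 2, some $\lambda\in\Lambda(\theta)$ satisfies

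$$\lambda_0\big(f''(0)[h,h]-\gamma\big)+\langle\lambda^2,J+B[\xi,\xi]\rangle\ge\sup\{\lambda^1(m)\mid m\in M_0,\ b+m\in R\}.$$

The linear program on the right is bounded, and $m=Ax_0$ is feasible. By duality, its value is $-\langle\tilde\lambda^1,b\rangle$ for some $\tilde\lambda^1\in N$ extending $\lambda^1$. Replacing $\lambda^1$ by $\tilde\lambda^1$ gives (17).

Under (E), the multiplier just constructed has $\lambda_0=1$, and $\lambda^2$ lies in a cube independent of $\xi$. Restrict $\mathcal M_1(h)$ to such $\lambda^2$. Let $\Pi\subset\mathbf R^2$ be the image of this polyhedron under

$$\lambda\mapsto\big(\Omega(\lambda)-\gamma,\ \langle\lambda^2,B[\xi,\xi]\rangle\big).$$

The first coordinate is bounded above on $\Pi$, because

$$\langle\lambda^1,b\rangle\le-\langle A^*\lambda^1,x_0\rangle=\langle a+B_h^*\lambda^2,x_0\rangle.$$

Suppose that $\Pi\cap\mathbf R^2_+=\varnothing$. Disjoint polyhedra are strongly separated, so there are $p,q\ge0$ with $py_1+qy_2\le-1$ on $\Pi$. Increasing $p$ slightly, we get $p>0$ and $py_1+qy_2<0$ on $\Pi$. This contradicts (17) for the direction $\sqrt{q/p}\,\xi\in K(h)$. ∎

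The sign of $\langle\lambda^2,B[\xi,\xi]\rangle$ alone was considered for irregular inequality constraints by Izmailov and Solodov [12]. The essential point in (18) is that the same multiplier satisfies both inequalities. This coupling closes the gap with sufficiency.

**Theorem 5.** *Let $X$ be a finite-dimensional Euclidean space, and let $h\in C_2$ with $\|h\|=1$.*

(a) *Suppose that for each $\xi\in K(h)\cap h^\perp$ there is $\lambda\in\mathcal M(h)$ with $\Omega(\lambda)>0$ and, unless $\xi=0$ or $\lambda^2=0$, with $\langle\lambda^2,B[\xi,\xi]\rangle>0$. Then $\gamma(h)>0$.*

(b) *Suppose that (E) holds and that for each nonzero $\xi\in K(h)\cap h^\perp$ there is $\lambda\in\mathcal M_1(h)$ with $\langle\lambda^2,B[\xi,\xi]\rangle>0$. Then*

$$\gamma(h)=\inf_{\xi\in K(h)}\ \sup_{\lambda\in\mathcal M_1(h)}\big(\Omega(\lambda)+\langle\lambda^2,B[\xi,\xi]\rangle\big).$$

(c) *Suppose that (3) holds. Then (18) with $\gamma=0$ is solvable in $\mathcal M_1(h)$ for every $\xi\in K(h)$ if and only if there is $e\in Y$ such that, for every $\varepsilon>0$, the problem with data*

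$$f(x)+\varepsilon\|x\|^2,\qquad F(x)+\varepsilon\big(\|x\|^2-\langle x,h\rangle^2\big)e$$

*has a positive rate of quadratic growth in the direction $h$.*

*Proof.* The inequality "$\le$" in (b) follows from Theorem 4. In proving (a) and the rest of (b), we may therefore assume that $\gamma(h)<+\infty$.

Choose feasible points $x_k=t_k(h+z_k)$ with $z_k\to0$ and $2f(x_k)/t_k^2\to\gamma(h)$. After rescaling $t_k$ by factors tending to $1$, we have $z_k\perp h$. For $\lambda\in\mathcal M(h)$,

$$\lambda_0f(x_k)\ge\lambda_0f(x_k)+\langle\lambda^1+t_k^{-1}\lambda^2,F(x_k)\rangle=\tfrac12t_k\langle\lambda^2,B[z_k,z_k]-b\rangle+\tfrac12t_k^2\Omega(\lambda)+o(t_k^2).$$

Since $b\in P$, we have $\langle\lambda^2,b\rangle\le0$. Hence

$$\lambda_0\frac{2f(x_k)}{t_k^2}\ge\Omega(\lambda)+\frac{\langle\lambda^2,B[z_k,z_k]\rangle}{t_k}+o(1).\tag{19}$$

Along a subsequence, one of two cases occurs:

1. $z_k/s_k\to\xi$, where $s_k=\sqrt{t_k}$.
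2. $\|z_k\|^2/t_k\to\infty$ and $z_k/s_k\to\xi\ne0$, where $s_k=\|z_k\|$.

In both cases, the points

$$\big(\langle a,h+z_k\rangle,\ A(h+z_k),\ b+2B[h,z_k]\big)$$

lie within $O(t_k+\|z_k\|^2)=o(s_k)$ of the polyhedron $\mathbf R_-\times R\times P$. Its tangent and radial cones coincide, so $\xi\in K(h)\cap h^\perp$.

For (a), insert into (19) the multiplier corresponding to $\xi$. The right-hand side has a positive lower limit, which excludes $\gamma(h)\le0$.

For (b), case 2 is impossible, since the right-hand side of (19) would tend to $+\infty$ for some $\lambda\in\mathcal M_1(h)$. In case 1, passing to the limit in (19) for each $\lambda\in\mathcal M_1(h)$ gives "$\ge$".

For (c), the perturbation preserves $a$, $A$, $B_h$, and $J$. It therefore preserves $K(h)$, $\mathcal M_1(h)$, and (3). It adds $2\varepsilon$ to $\Omega$ on $\mathcal M_1(h)$, and it adds $2\varepsilon(\|\xi\|^2-\langle\xi,h\rangle^2)e$ to $B[\xi,\xi]$.

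Assume that (18) with $\gamma=0$ is always solvable. Then

$$\Sigma=\{\lambda^2\mid\lambda\in\mathcal M_1(h),\ \Omega(\lambda)\ge0\}$$

is a nonempty polyhedron. If $0\in\Sigma$, take $e=0$. Otherwise, choose $e$ with $\langle\lambda^2,e\rangle>0$ on $\Sigma$. In either case, the perturbed problem satisfies the hypothesis of (a).

For the converse, note that every $\lambda\in\mathcal M_1(h)$ satisfies

$$\langle\lambda^2,Ax+B_hz-q\rangle\ge-\langle a,z\rangle\qquad(x\in X,\ Az\in Q,\ q\in Q).$$

By (3), $\lambda^2$ is therefore bounded on $\mathcal M_1(h)$. Fix $\xi\in K(h)$. Theorem 4, applied to the perturbed problems, shows that the polyhedron

$$\{(\Omega(\lambda),\langle\lambda^2,B[\xi,\xi]\rangle)\mid\lambda\in\mathcal M_1(h)\}$$

lies within $O(\varepsilon)$ of $\mathbf R^2_+$ for every $\varepsilon>0$. Two polyhedra at distance zero intersect, which gives (18). ∎

If the hypothesis of (a) holds for every unit $h\in C_2$, then $0$ is a strict local solution with quadratic growth. Part (c) shows that, in a 2-regular direction, (18) cannot be strengthened by any directional necessary condition that is preserved under limits of the data.

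We close with two problems in which Theorem 4 detects nonoptimality and the conditions of [2] do not.

**Example 2.** Let $f(x)=x_1$ on $\mathbf R^3$, let $Q=\mathbf R^3_-$, and let

$$F(x)=\big(x_2^2-x_1x_3-x_3^3,\ \ -2x_2^2-x_1x_3+x_3^3,\ \ -x_1-x_3\big).$$

The cone $C_2$ is the ray spanned by $h=(0,0,1)$. This direction is 2-regular: $\operatorname{im}A$ is the third coordinate axis, and $z=(1,0,0)$ satisfies $Az\in Q$ and $B_hz=(-1,-1,0)$.

On $\mathcal M_1(h)$, we have $\lambda^2=(p,1-p,0)$, where $p$ ranges over $[0,1]$. For $\xi=(0,1,0)\in K(h)$,

$$\Omega(\lambda)=2-4p,\qquad\langle\lambda^2,B[\xi,\xi]\rangle=6p-4.$$

The conditions of [2] hold with $p=0$ and $\lambda^1=0$, since the $\sigma$-term is nonpositive by [2, Proposition 2]. The separate inequality $\langle\lambda^2,B[\xi,\xi]\rangle\ge0$ holds with $p=1$. However, (18) with $\gamma=0$ requires both $p\le\frac12$ and $p\ge\frac23$. Hence $0$ is not a local solution. Indeed, the arc $(-t^2/3,\ \sqrt{2/3}\,t^{3/2},\ t)$ is feasible for small $t>0$.

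**Example 3.** Let $f(x)=-x_2^2$ on $\mathbf R^2$, let $Q=\mathbf R^2_-$, and let

$$F(x)=(x_1^2-x_2^3,\ x_2^3-2x_1^2).$$

Here $C_2=\{h\mid h_1=0\}$, $A=0$, and $B_h=0$ on $C_2$. No critical direction is 2-regular, so [2] gives no information. For $h=(0,1)$ and $\xi=(\sqrt{2/3},0)\in K(h)$, the left-hand side of (17) equals

$$-2\lambda_0-\tfrac23(\lambda^2_1+\lambda^2_2),$$

which is negative on $\mathcal M(h)$. By Theorem 4, $0$ is not a local solution.
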